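# A short convergence proof for the proximal bundle method of centers with inexact linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kiwiel's convergence theorem for the proximal bundle method of centers. The method treats convex programs in $\mathbb R^m$ that have a Slater point, and it knows the objective and the constraint only through affine minorants with errors at most $\epsilon$. For $\epsilon>0$ its centers are asymptotically $\epsilon$-feasible, and along a subsequence their objective values asymptotically exceed the optimum by at most $\epsilon$. Nothing is assumed bounded. Our proof evaluates one quadratic identity at a few points and then uses a segment towards the Slater point. For exact evaluations it also shows that the constraint violation vanishes whenever the optimal value is finite, with no assumption on cluster points or penalty coefficients.

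**Key words.** convex programming, bundle methods, method of centers, inexact oracles, proximal gap

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Consider the convex program

$$f_*:=\inf\{f(u): h(u)\le 0,\ u\in C\},\tag{1.1}$$

in which $C\subset\mathbb R^m$ is closed and convex and $f,h:\mathbb R^m\to\mathbb R$ are convex. Throughout we assume Slater's condition:

$$h(\mathring u)<0\quad\text{for some }\mathring u\in C.\tag{1.2}$$

When called at $u\in C$, an oracle returns affine functions $\bar f_u,\bar h_u$ such that

$$\bar f_u\le f,\qquad \bar f_u(u)\ge f(u)-\epsilon_f,\qquad \bar h_u\le h,\qquad \bar h_u(u)\ge h(u)-\epsilon_h.\tag{1.3}$$

The tolerances $\epsilon_f,\epsilon_h\ge0$ are fixed, and $\epsilon_{\max}:=\max\{\epsilon_f,\epsilon_h\}$.

Kiwiel [Kiw08] designed a bundle method of centers for this setting. His main result [Kiw08, Thms. 3.8–3.10] implies that for $\epsilon_{\max}>0$ the centers $x^k$ satisfy

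$$\liminf_k f(x^k)\le f_*+\epsilon_f,\qquad \limsup_k h(x^k)\le\epsilon_h.\tag{1.4}$$

The lower limit may be replaced by an upper limit once the oracle reports some center as feasible. The starting point may be infeasible, the centers may be unbounded, and $f_*$ may be unattained or equal to $-\infty$.

We prove every assertion of these three theorems for the same method (Theorem 3.5). The companion result for exact evaluations [Kiw08, Thm. 3.12] then follows quickly (Corollary 3.7 and section 4.2). We keep Kiwiel's division into cases according to which kind of step recurs. The proof is simpler in three respects.

* His test for excessive oracle noise is exactly a sign test on the *proximal gap*. The identity (2.9) for this gap, evaluated at $\mathring u$, handles both kinds of stepsize correction and all infinite inner loops at once. Lemma 3.2 thus replaces the use of [Kiw08, Lems. 3.1, 3.4, 3.6].
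* During null steps the predicted decrease satisfies the one-line contraction (3.3). We need not estimate the model error through the optimal values and proximal terms of successive subproblems, as in [Kiw08, (3.11)–(3.12)].
* One segment argument (Lemma 3.1) gives optimality, and also feasibility in the exact case. The value function and the subdifferential calculus of [Kiw08, Lems. 2.1, 2.2] are not needed.

The last argument also strengthens the theorem. For $\epsilon_{\max}=0$ it gives (1.4) whenever $f_*>-\infty$. For exact runs that stay infeasible, [Kiw08, Thm. 3.12(iv), Lem. 4.6] obtain this from a cluster point or from conditions on the penalty coefficients.

Several ingredients are borrowed. Identity (2.9) is the classical three-point identity of proximal methods. Its use for null steps in (3.2) is standard; see [CoL93], [Kiw08, (3.8)] and [LiZ26, Lem. 2]. The proximal gap occurs in [Kiw08, section 4.1] as an alternative predicted decrease, and it is central to the rate analysis of Díaz and Grimmer [DiG21]. The telescoping of $|x^k|^2$ in Lemma 3.4 and the arguments for Corollary 3.7(iv, v) and section 4 follow [Kiw08]. Moving towards a Slater point is an old device, used algorithmically in [KiL09].

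Among related analyses, the method descends from [Kiw85, section 5.7] and [SaS05], and its treatment of noise from [Kiw06]. The general theory of inexact oracles in [OSL14] addresses unconstrained problems, while [vAS14] studies a family of improvement-function methods for upper oracles. The recent analyses [DiG21, LiZ26] assume exact evaluations, an attained minimum and no functional constraint. In particular, the short model-error bound of [LiZ26, Lem. 3] uses the regularity of the evaluated function, whereas the oracle values in (1.3) may be discontinuous in $u$. We know of no earlier proof of the full theorem other than Kiwiel's.

Section 2 derives the identity and states the method. Section 3 proves convergence, and section 4 treats two variants.

## 2. The method and its proximal gap

### 2.1. Multipliers and targets

If $f_*>-\infty$, then (1.2) guarantees a Lagrange multiplier [Roc70, Thm. 28.2], that is, a number $\bar\mu\ge0$ with

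$$f(u)+\bar\mu h(u)\ge f_*\quad\text{for all }u\in C.\tag{2.1}$$

We take the least such $\bar\mu$. If $f_*=-\infty$, all lower bounds that contain $f_*$ and $\bar\mu$ are read as $-\infty$.

At iteration $k$ the method holds a *center* $x^k\in C$, its oracle values $\hat f_k:=\bar f_{x^k}(x^k)$ and $\hat h_k:=\bar h_{x^k}(x^k)$, a stepsize $t_k>0$ and a penalty coefficient $c_k\ge0$. The *violation* and the *target* are

$$\eta_k:=\max\{\hat h_k,0\},\qquad \tau_k:=\hat f_k+c_k\eta_k.\tag{2.2}$$

By (1.3) and (2.1),

$$h(x^k)\le\eta_k+\epsilon_h,\qquad f_*-\bar\mu(\eta_k+\epsilon_h)\le f(x^k)\le\hat f_k+\epsilon_f\le\tau_k+\epsilon_f.\tag{2.3}$$

### 2.2. Trial points

The *improvement function* is $e(u;\tau):=\max\{f(u)-\tau,h(u)\}$. A *model* at iteration $k$ is a convex function $\check e_k:\mathbb R^m\to\mathbb R$ with $\check e_k\le e(\cdot;\tau_k)$ on $C$. It determines the *trial point* $y^k$ and the *aggregate linearization* $\ell_k$:

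$$\begin{gathered}y^k:=\arg\min_{u\in C}\Big\{\check e_k(u)+\frac{|u-x^k|^2}{2t_k}\Big\},\\ p^k:=\frac{x^k-y^k}{t_k},\qquad \ell_k(u):=\check e_k(y^k)+\langle p^k,u-y^k\rangle.\end{gathered}\tag{2.4}$$

The optimality condition for $y^k$ is the first inequality in

$$\ell_k\le\check e_k\le e(\cdot;\tau_k)\quad\text{on }C.\tag{2.5}$$

The *predicted decrease*, the *aggregate error* and the *optimality measure* are

$$\begin{gathered}v_k:=\eta_k-\check e_k(y^k),\qquad \epsilon_k:=\eta_k-\ell_k(x^k)=v_k-t_k|p^k|^2,\\ V_k:=\max\{|p^k|,\ \eta_k-\ell_k(0)\}=\max\{|p^k|,\ \epsilon_k+\langle p^k,x^k\rangle\}.\end{gathered}\tag{2.6}$$

Since $\ell_k(u)=\ell_k(0)+\langle p^k,u\rangle$, (2.5) gives

$$e(u;\tau_k)\ge\eta_k-V_k(1+|u|)\quad\text{for all }u\in C.\tag{2.7}$$

### 2.3. The basic identity

The *proximal gap* is $\eta_k$ minus the optimal value of the subproblem in (2.4):

$$w_k:=v_k-\frac{|y^k-x^k|^2}{2t_k}=\frac{v_k+\epsilon_k}{2}.\tag{2.8}$$

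Thus $\epsilon_k\le w_k\le v_k$, and both differences equal $t_k|p^k|^2/2$.

**Lemma 2.1.** *For every $u\in\mathbb R^m$,*

$$\eta_k-\ell_k(u)=w_k+\frac{|u-x^k|^2-|u-y^k|^2}{2t_k}.\tag{2.9}$$

*Moreover,*

$$t_k|p^k|^2/2\le w_k+\epsilon_{\max}.\tag{2.10}$$

*Proof.* Both sides of (2.9) are affine in $u$, have gradient $-p^k$, and equal $v_k$ at $u=y^k$. For (2.10), take $u=x^k$ and note that $\ell_k(x^k)\le e(x^k;\tau_k)\le\eta_k+\epsilon_{\max}$ by (2.5) and (2.3). ∎

### 2.4. Statement of the method

**Algorithm 2.2.**

*Step 0 (start).* Choose $x^1\in C$, $\kappa\in(0,1)$, $\kappa_h\in(0,1]$, $t_1\ge t_{\min}>0$ and $c_1\ge0$. Call the oracle at $x^1$ and put $k:=1$.

*Step 1 (subproblem).* Choose a model $\check e_k$ and compute (2.4), (2.6) and (2.8). If iteration $k-1$ was a null step, with cut $a_{k-1}$ from Step 4, the model must satisfy

$$\check e_k\ge\max\{\ell_{k-1},a_{k-1}\}\quad\text{on }C.\tag{2.11}$$

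*Step 2 (termination).* Stop if $V_k=0$ and $\eta_k=0$.

*Step 3 (correction).* If $w_k<0$, or if $\epsilon_{\max}>0$ and $v_k<\kappa_h\eta_k$, make the following *correction* and go to Step 5. Keep the center and its oracle values, and put $t_{k+1}:=10t_k$. If $\eta_k=0$, keep $c_k$. If $\eta_k>0$, put $c_{k+1}:=2c_k$, or take any $c_{k+1}>0$ when $c_k=0$.

*Step 4 (descent or null step).* Call the oracle at $y^k$. Let the *cut* $a_k$ be whichever of $\bar f_{y^k}-\tau_k$ and $\bar h_{y^k}$ is larger at $y^k$ (the first in case of a tie). Test whether

$$a_k(y^k)\le\eta_k-\kappa v_k.\tag{2.12}$$

* If so, make a *descent step*. Put $x^{k+1}:=y^k$ with the new oracle values, and choose $t_{k+1}\ge t_{\min}$ and $c_{k+1}\ge0$.
* If not, make a *null step*. Keep the center, its oracle values and $c_k$, and choose $t_{k+1}\in[t_{\min},t_k]$. If a correction has occurred since the current center was adopted, take $t_{k+1}=t_k$.

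*Step 5.* Replace $k$ by $k+1$ and return to Step 1.

*Remark 2.3.* (i) Every run of [Kiw08, Alg. 2.6] is a run of Algorithm 2.2, with $x^k,y^k$ standing for $\hat u^k,u^{k+1}$. We give each subproblem its own index, so an infinite inner loop there is a sequence of corrections here. Step 3 merges Kiwiel's Steps 3 and 4, because his test $v_k<-\epsilon_k$ means $w_k<0$ by (2.8).

It remains to check (2.11). His model is a maximum of finitely many pieces $\bar f_u-\tau_k$ and $\bar h_u$. The multipliers of the subproblem give a convex combination $b_k$ of pieces active at $y^k$ such that $p^k-\nabla b_k$ is normal to $C$ at $y^k$. Hence $\ell_k\le b_k$ on $C$. His selection rule keeps the pieces of positive weight and adds the new linearizations, and a null step leaves $\tau_k$ unchanged. Thus $\check e_{k+1}\ge\max\{b_k,a_k\}$, as required. The same holds for aggregation rules that keep $b_k$, whole or split into its $f$ and $h$ parts.

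(ii) At Step 4 we have $w_k\ge0$, since no correction was made. Therefore

$$|\epsilon_k|\le v_k,\qquad t_k|p^k|^2\le2v_k,\qquad\text{and}\quad\kappa_h\eta_k\le v_k\ \text{ if }\epsilon_{\max}>0.\tag{2.13}$$

A descent step gives

$$\hat h_{k+1}\le\eta_k-\kappa v_k,\qquad \hat f_{k+1}\le\tau_k-\kappa v_k.\tag{2.14}$$

So $\eta_k$ is nonincreasing, and we denote its limit by $\eta_\infty\ge0$. Once $\eta_k=0$, the sequence $\tau_k=\hat f_k$ is nonincreasing too.

## 3. Convergence

We first show what follows from $V_k\to0$ along a subsequence, and then find such a subsequence in each case. The index sets $K,K'$ are always infinite.

### 3.1. Passing to the limit

**Lemma 3.1.** *Let $V_k\xrightarrow{K'}0$ and $\bar\tau:=\limsup_{k\in K'}\tau_k$. Then $\bar\tau\le f_*$. If in addition $\epsilon_{\max}=0$ and $\bar\tau>-\infty$, then $\eta_\infty=0$.*

*Proof.* Suppose $u\in C$ and $h(u)<\eta_\infty$. For large $k\in K'$ the right side of (2.7) exceeds $h(u)$, so it is a lower bound for $f(u)-\tau_k$. Hence $f(u)\ge\bar\tau+\eta_\infty$.

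Now take any points $z^j\in C$ with $\limsup_j h(z^j)\le\eta_\infty$, and fix $\lambda\in(0,1)$. Since $h(\mathring u)<0\le\eta_\infty$, convexity shows that $u=(1-\lambda)z^j+\lambda\mathring u$ satisfies $h(u)<\eta_\infty$ for large $j$. For such $j$ we get $\bar\tau+\eta_\infty\le(1-\lambda)f(z^j)+\lambda f(\mathring u)$. Letting $j\to\infty$ and then $\lambda\downarrow0$ gives

$$\bar\tau+\eta_\infty\le\liminf_j f(z^j).\tag{3.1}$$

Constant feasible sequences yield $\bar\tau\le f_*<\infty$. If $\epsilon_{\max}=0$, then $h(x^j)\le\eta_j$ and $f(x^j)\le\tau_j$, so the choice $z^j=x^j$ yields $\bar\tau+\eta_\infty\le\bar\tau$. ∎

This proof uses only (2.3), (2.7) and $\eta_k\to\eta_\infty$. It therefore also applies to a single iteration with $V_k=0$, regarded as a constant sequence.

### 3.2. The case of a last center

Suppose there are only finitely many descent steps. Then $x^k=x$ and $\eta_k=\eta$ are constant for large $k$, and in this subsection we consider only such $k$.

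**Lemma 3.2.** *Suppose there are finitely many descent steps and the set $K$ of corrections is infinite. Then $\eta=0$ and $V_k\xrightarrow{K}0$.*

*Proof.* After the first correction at the last center the stepsize never decreases, so $t_k\to\infty$. Each of the two conditions of Step 3 implies $w_k<\eta$. Hence (2.5) and (2.9) at $u=\mathring u$ give

$$e(\mathring u;\tau_k)\ge\ell_k(\mathring u)>-\frac{|\mathring u-x|^2}{2t_k}\xrightarrow{K}0.$$

If $\eta>0$, then $c_k\to\infty$ and $\tau_k\to\infty$, so the left side eventually equals $h(\mathring u)<0$. This is impossible, and thus $\eta=0$.

For $k\in K$ we now have $\epsilon_k\le w_k<0$, and $|p^k|^2\le2\epsilon_{\max}/t_k\to0$ by (2.10). So $V_k\xrightarrow{K}0$ by (2.6). ∎

**Lemma 3.3.** *If all iterations from some index on are null steps, then $v_k\to0$ and $V_k\to0$.*

*Proof.* By (2.11), $v_{k+1}\le\eta-\ell_k(y^{k+1})$. Apply (2.9) at $u=y^{k+1}$, subtract $|y^{k+1}-x|^2/(2t_{k+1})$, and use $t_{k+1}\le t_k$. This gives

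$$0\le w_{k+1}\le w_k-\frac{|y^{k+1}-y^k|^2}{2t_k}.\tag{3.2}$$

Thus $w_k$ converges. Since $t_k$ is bounded, $y^{k+1}-y^k\to0$, and $y^k=x-t_kp^k$ is bounded by (2.10).

By (1.3), $|\nabla\bar f_y|\le\max_{|u-y|\le1}f(u)-f(y)+\epsilon_f$, and likewise for $h$. As $f$ and $h$ are continuous, $|\nabla a_k|\le L$ for some constant $L$. Now (2.11) and the failure of (2.12) give

$$v_{k+1}\le\eta-a_k(y^{k+1})\le\kappa v_k+L|y^{k+1}-y^k|.\tag{3.3}$$

Since $v_k\ge0$, $\kappa<1$ and the last term tends to $0$, we get $v_k\to0$. Then $\epsilon_k\to0$ and $p^k\to0$ by (2.13) and $t_k\ge t_{\min}$, so $V_k\to0$. ∎

### 3.3. The case of no last center

**Lemma 3.4.** *Let the set $K$ of descent steps be infinite. Suppose that $\eta_k>0$ for all $k$, or that $\inf_k\hat f_k>-\infty$. Then:*

(i) *$\sum_{k\in K}v_k<\infty$, $\epsilon_k\xrightarrow{K}0$ and $p^k\xrightarrow{K}0$;*

(ii) *$V_k\xrightarrow{K'}0$ for every $K'\subset K$ on which $x^k$ is bounded;*

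(iii) *$\liminf_{k\in K}V_k=0$.*

*Proof.* If $\eta_k>0$ for all $k$, sum the first inequality of (2.14). Otherwise $\tau_k=\hat f_k$ eventually, and we sum the second. In both cases $\sum_{k\in K}v_k<\infty$. The rest of (i) follows from (2.13), and (ii) from (2.6).

Suppose $V_k\ge\gamma>0$ for all large $k\in K$. Since $p^k\xrightarrow{K}0$, this forces $\eta_k-\ell_k(0)\ge\gamma$ for large $k\in K$. As $w_k\xrightarrow{K}0$, (2.9) at $u=0$ gives

$$|x^k|^2-|x^{k+1}|^2\ge2t_k(\gamma-w_k)\ge t_{\min}\gamma\quad\text{for all large }k\in K.$$

The center does not move for $k\notin K$, so $|x^k|^2$ would become negative. This proves (iii). ∎

### 3.4. The main theorem

For an infinite run, let $K$ be the set of descent steps if that set is infinite. Failing that, let $K$ be the set of corrections if that set is infinite, and otherwise the set of null steps.

**Theorem 3.5.** *Apply Algorithm 2.2 to (1.1) under (1.2) and (1.3). If it stops at iteration $k$, then $\hat f_k\le f_*$ and $\hat h_k\le0$. Otherwise the following hold.*

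(i) *If there are finitely many descent steps, then $V_k\xrightarrow{K}0$, and the last center has $\hat f_k\le f_*$ and $\hat h_k\le0$.*

(ii) *Suppose there are infinitely many descent steps and $\hat h_k\le0$ for some $k$. Then $\hat h_k\le0$ from that index on, and $\hat f_\infty:=\lim_k\hat f_k\le f_*$. Either $\hat f_\infty=f_*=-\infty$ and $|x^k|\to\infty$, or $\hat f_\infty$ is finite and all conclusions of Lemma 3.4 hold.*

(iii) *Suppose there are infinitely many descent steps and $\hat h_k>0$ for all $k$. Then all conclusions of Lemma 3.4 hold and $\liminf_k\hat f_k\le f_*$. If $\epsilon_{\max}>0$ or $f_*>-\infty$, then $\hat h_k\downarrow0$.*

(iv) *Whenever $V_k\xrightarrow{K'}0$, we have $\limsup_{k\in K'}\hat f_k\le\limsup_{k\in K'}\tau_k\le f_*$. Whenever $\eta_\infty=0$, we have*

$$\begin{gathered}\limsup_k h(x^k)\le\epsilon_h,\\ \liminf_k\tau_k+\epsilon_f\ge\liminf_k\hat f_k+\epsilon_f\ge\liminf_k f(x^k)\ge f_*-\bar\mu\epsilon_h.\end{gathered}\tag{3.4}$$

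*Proof.* Lemma 3.1 and (2.3) give (iv) and the claim about stopping.

In case (ii), Remark 2.3(ii) shows that $\hat h_k$ stays nonpositive and that $\hat f_\infty$ exists. If $\hat f_\infty=-\infty$, then (2.3) gives $f_*=-\infty$ and $f(x^k)\to-\infty$, so $|x^k|\to\infty$.

In every other situation Lemma 3.2, 3.3 or 3.4 applies. It provides $K'\subset K$ with $V_k\xrightarrow{K'}0$, where $K'=K$ in case (i). All the upper bounds on $\hat f_k$ now follow from (iv).

It remains to show $\eta_\infty=0$ in case (i), and in case (iii) when $\epsilon_{\max}>0$ or $f_*>-\infty$. If Lemma 3.2 applies, it says so. Otherwise $v_k\xrightarrow{K}0$, and for $\epsilon_{\max}>0$ the claim follows from (2.13). For $\epsilon_{\max}=0$ it follows from Lemma 3.1, because $\tau_k$ is bounded below: it is eventually constant in case (i), and at least $f_*-\bar\mu\eta_1$ in case (iii) by (2.3). ∎

*Remark 3.6.* (i) Parts (i), (ii) and (iii), each combined with (iv), contain Theorems 3.8, 3.9 and 3.10 of [Kiw08], respectively. When $t_k\to\infty$ in the first of these, $V_k$ is evaluated just before a stepsize increase (see the proof of [Kiw08, Lem. 3.6]), that is, at one of our corrections.

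The other two define $K$ by strict decrease of $\hat f_k$ or $\hat h_k$. Up to finitely many indices this is our $K$, since $v_k>0$ at Step 4. Indeed, $v_k=0$ would give $V_k=0$ by (2.13), and $\eta_k=0$ by (2.13) or Lemma 3.1, so the method would have stopped.

(ii) Like [Kiw08], we do not assert $\eta_\infty=0$ in case (iii) when both $\epsilon_{\max}=0$ and $f_*=-\infty$.

### 3.5. Consequences for exact evaluations

Let $U$ and $U_*$ be the feasible and optimal sets of (1.1). Together with Theorem 3.5, the next result contains parts (i)–(vii) of [Kiw08, Thm. 3.12].

**Corollary 3.7.** *Let $\epsilon_{\max}=0$, and let the set $K$ of descent steps be infinite.*

(i) *If some center is feasible, then so are all later ones, and $f(x^k)$ and $\tau_k$ tend to $f_*$.*

(ii) *If $\{x^k\}$ has a cluster point $\bar u$, then $\bar u\in U_*$, $\eta_k\to0$ and $\liminf_k\tau_k\ge\liminf_k f(x^k)\ge f_*>-\infty$. Also $V_k\xrightarrow{K'}0$ whenever $K'\subset K$ and $x^k\xrightarrow{K'}\bar u$.*

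(iii) *If $\{x^k\}$ is bounded, then $V_k\xrightarrow{K}0$, and $f(x^k)$ and $\tau_k$ tend to $f_*$.*

(iv) *If $U$ is bounded, so is $\{x^k\}$. If $U_*$ is nonempty and bounded, then $\{x^k\}$ has a cluster point.*

(v) *Suppose $U_*\ne\emptyset$, $\sup_{k\in K}t_k<\infty$, and $f_*\le f(x^k)+(c_k+1)\eta_k$ for all large $k\in K$. Then $x^k$ converges to a point of $U_*$. The last hypothesis holds if some center is feasible, or if $c_k\ge\bar\mu-1$ for all large $k\in K$.*

*Proof.* By (2.10) there are no corrections. Hence each pair $(x^k,\tau_k)$ persists up to the next index in $K$, and cluster points and limits of these sequences may be computed along $K$.

(i) Use Theorem 3.5(ii) and $f\ge f_*$ on $U$.

(ii) Let $K'\subset K$ and $x^k\xrightarrow{K'}\bar u$. Since $|x^k|\not\to\infty$, Theorem 3.5 gives $V_k\xrightarrow{K'}0$ and then $f(\bar u)\le f_*$. So $f_*$ is finite, and the theorem gives $\eta_\infty=0$. Hence $\bar u\in U_*$, and (3.4) applies.

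(iii) Lemma 3.4(ii) gives $V_k\xrightarrow{K}0$, so $\limsup_k\tau_k\le f_*$. Combine this with (ii).

(iv) If one sublevel set of a closed proper convex function is nonempty and bounded, then all are bounded [Roc70, Cor. 8.7.1]. For the first claim, apply this to $h$ restricted to $C$ and use $h(x^k)\le\eta_1$. For the second, apply it to $e(\cdot;f_*)$ restricted to $C$, whose sublevel set at $0$ is $U_*$. Since $\liminf_k f(x^k)\le f_*$, we have $e(x^k;f_*)\le\eta_1+1$ infinitely often.

(v) For any $\bar u\in U_*$ and large $k\in K$, the hypothesis gives $\ell_k(\bar u)\le e(\bar u;\tau_k)\le\eta_k$. So (2.9) at $u=\bar u$ yields

$$|x^{k+1}-\bar u|^2\le|x^k-\bar u|^2+2t_kw_k.$$

Here $0\le w_k\le v_k$, and $\sum_{k\in K}t_kv_k<\infty$ by Theorem 3.5. Thus $|x^k-\bar u|$ converges for every $\bar u\in U_*$. In particular $\{x^k\}$ has a cluster point, which lies in $U_*$ by (ii). Taking it as $\bar u$ gives $x^k\to\bar u$. The final claim follows from (2.3). ∎

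## 4. Modifications

### 4.1. A weaker descent test

As in [Kiw08, section 4.1], one may accept $y^k$ under the following conditions. When $\eta_k>0$, require only $\bar h_{y^k}(y^k)\le\eta_k-\kappa v_k$. When $\eta_k=0$, require $\bar f_{y^k}(y^k)\le\hat f_k-\kappa v_k$ and $\bar h_{y^k}(y^k)\le0$.

These are the only consequences of (2.14) that we used. Moreover, a point rejected by this test also violates (2.12), so (3.3) remains valid. All results of section 3 therefore hold for this variant.

### 4.2. Stepsizes without a positive lower bound

Let $\epsilon_{\max}=0$, let the set $K$ of descent steps be infinite, and replace $t_k\ge t_{\min}$ by $t_k>0$ and $\sum_{k\in K}t_k=\infty$. Neither Lemma 3.1 nor the summation of $v_k$ in Lemma 3.4 uses $t_{\min}$.

Suppose $\{x^k\}$ is bounded. Then $\sum_{k\in K}v_k<\infty$, so (2.13) gives $\epsilon_k\xrightarrow{K}0$ and $\sum_{k\in K}t_k|p^k|^2<\infty$. Hence along some $K'\subset K$ we have $p^k\to0$, $V_k\to0$ and $x^k\to\bar u$ for some $\bar u\in C$. Lemma 3.1 yields $f(\bar u)\le\bar\tau\le f_*$ and $\eta_\infty=0$. Thus $\{x^k\}$ has a cluster point in $U_*$.

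The proof of Corollary 3.7(v) needs only this fact and the summability of $v_k$, so that statement also remains true. This proves [Kiw08, Thm. 3.12(viii)].
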